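# DOMAIN-INDEPENDENT EXACT SCENARIO RULES FOR SPARSE DISTRIBUTED CONTROL OF RANDOM ELLIPTIC EQUATIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when the sparse distributed control problem with a random diffusion coefficient $a$ can be replaced, without error, by a problem with finitely many weighted deterministic scenarios. The replacement must give the same optimal control for every desired state on every polyhedral subdomain. For uniformly elliptic coefficients bounded in $C^2$, in two and three dimensions, we prove that it exists if and only if, almost surely, the function $\Delta\sqrt a/\sqrt a$ lies in a fixed finite set and $a^{-1/2}$ lies in a fixed finite-dimensional space. In the plane we find all such coefficients. They are the finite mixtures of two types: random multiples of a fixed coefficient, and random multiples of an even power of the Poisson kernel with a random pole, composed with a fixed holomorphic map. A planar coefficient that is not a finite mixture of the first type needs at least five scenarios. An explicit benchmark attains this number.

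*Mathematics subject classification:* 49J55, 35R60, 65D32, 90C15.

*Key words:* PDE-constrained optimization, Sparse distributed control, Exact quadrature, Liouville transformation, Poisson kernel.

## 1. Introduction

Optimal control problems governed by elliptic equations with random coefficients can be solved by sample averages [13], quasi-Monte Carlo rules [8] or stochastic splitting methods [7, 14]. Each method makes an error in the random variable, and measuring that error calls for test problems in which it can be removed. We study this issue for the sparse distributed control problem considered by Song, Wang, Wu and Yang [14]:

$$
\begin{aligned}
\min_{y,u}\quad&\frac12\,\mathbb E\int_D|y-y_d|^2dx+\frac\alpha2\int_D|u|^2dx+\beta\int_D|u|\,dx\\
\text{s.t.}\quad&-\nabla\cdot(a(x,\xi)\nabla y)=u\ \text{ in }D,\qquad y=0\ \text{ on }\partial D,\qquad u_-\le u\le u_+ .
\end{aligned}\tag{1.1}
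$$

The coefficient is given on a bounded convex polyhedral domain $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$. It is bounded in $C^2(\bar\Omega)$ and bounded away from zero, uniformly in $\xi$. The set $D\subseteq\Omega$ is a *polyhedral subdomain*, that is, a connected open Lipschitz polyhedron, convex or not. The desired state $y_d$ lies in $L^2(D)$. The constants $\alpha,\beta>0$ and $u_-<0<u_+$ are fixed.

In the first experiment of [14], $a(x,\xi)=\xi$. The expectation then involves only two moments, and a deterministic problem supplies a benchmark solution. In the second experiment, $a$ is log-affine in four parameters and no benchmark is available. The first reduction uses neither the desired state nor the shape of the domain, which suggests a question. *Which random coefficients can be replaced by finitely many weighted deterministic ones without changing the optimal control for any $y_d$ and any $D$?* We call such coefficients reducible.

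We have not found this question in the literature. Stochastic collocation converges exponentially under analyticity assumptions [1], but that theory does not say when the error is zero. The closest work on exactness is by Bachmayr and Cohen [2, Section 2]. They give two cases in which the solutions for a fixed source have finite rank: scalar multiples of one coefficient, and piecewise scalar multiples in one space dimension. Milton and Onofrei [12] derive exact identities for Green functions from pointwise constraints on a tensor coefficient, which is a different mechanism. On the side of necessary conditions, Cârstea [5] shows that one averaged Schrödinger Green operator determines the pointwise mean and variance of the potential, and all pointwise moments in a two-atom model. He also treats conductivities.

Our results are as follows.

- For $n=2,3$, we determine exactly what the optimal controls on all polyhedral subdomains reveal about the law of $a$ (Theorem 3.1). This gives a necessary and sufficient condition for reducibility (Theorem 3.2).
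- For $n=2$, we list all reducible coefficients (Theorem 3.3). Up to finite mixtures there is exactly one type besides scalar multiples:
$$a(x,\xi)=\left(\frac{\operatorname{Im}F(x)}{|\xi_1F(x)+\xi_2|^2}\right)^{2s},$$
where $F$ is holomorphic with $\operatorname{Im}F>0$, the vector $\xi\in\mathbb R^2\setminus\{0\}$ is random, and $s$ is a positive integer.
- For this type, unless the direction of $\xi$ takes finitely many values, at least $4s+1$ scenarios are needed. The bound is sharp (Theorem 3.4).

The Liouville transformation [15] and the eigenfunction property of powers of the Poisson kernel [9] are classical. So is the use of the Wiener sausage to study perforated domains [10]. Our necessity proofs use all polyhedral subdomains. On a single fixed domain we prove two narrower results, one for each experiment of [14].

Section 2 reformulates the problem and introduces the Poisson families. Section 3 proves the criterion and the classification. Section 4 treats the two experiments of [14] and a new benchmark, and Section 5 concludes.

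## 2. Exact Scenario Rules for the Model Problem (1.1)

### 2.1. Reformulation of the model problem (1.1)

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(D)$. Let $\mathcal A=\{a\in C^2(\bar\Omega):a>0\}$. A *law* is a finite nonzero positive Borel measure on $\mathcal A$, concentrated on a set where $\|a\|_{C^2}+\|1/a\|_\infty$ is bounded. Problem (1.1) makes sense for any law $\mu$, with $\mathbb E$ replaced by $\int d\mu$. Let $S_a:u\mapsto y$ be the solution operator on $D$, and put

$$M_\mu=\int S_a\,d\mu,\qquad Q_\mu=\int S_a^2\,d\mu,\qquad v=v_a=a^{-1/2},\qquad q=q_a=\frac{\Delta\sqrt a}{\sqrt a}.$$

**Definition 2.1.** Two laws *agree on $D$* if they give the same optimal control for every $y_d\in L^2(D)$. They are *equivalent* if they agree on every polyhedral subdomain. A *rule with $N$ scenarios* is a law $\sum_{i=1}^Nc_i\delta_{a_i}$ with $c_i>0$ and $a_i\in\mathcal A$. It is *exact* for $\mu$ if it is equivalent to $\mu$. The law $\mu$ is *reducible* if it has an exact rule.

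The scenarios need not be realizations of the random coefficient, and the weights need not sum to one. A *ray* is a set $\{tb:t>0\}$ with $b\in\mathcal A$.

**Lemma 2.1 (cf. [15]).** *For $a\in\mathcal A$, the Dirichlet operator $-\Delta+q$ on $D$ is positive definite, and its inverse $G_q$ satisfies*

$$S_au=v\,G_q(vu).\tag{2.1}$$

*Proof.* The product rule gives $-v\nabla\cdot(a\nabla(v\varphi))=(-\Delta+q)\varphi$. Hence $\int(|\nabla\varphi|^2+q\varphi^2)=\int a|\nabla(v\varphi)|^2$ for $\varphi\in H_0^1(D)$. Both claims follow. $\square$

**Lemma 2.2.** *The laws $\mu$ and $\nu$ agree on $D$ if and only if $M_\mu=M_\nu$ and $Q_\mu=Q_\nu$ on $D$.*

*Proof.* Up to a constant, the objective in (1.1) is

$$\frac12\langle Q_\mu u,u\rangle-\langle m,u\rangle+\frac\alpha2\|u\|^2+\beta\|u\|_{L^1},\qquad m=M_\mu y_d.\tag{2.2}$$

This proves sufficiency. For necessity we first describe $M_\mu$. Let $H=\{y\in H_0^1(D):\Delta y\in L^2(D)\}$. The state equation gives

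$$-\Delta M_\mu u=\Big(\int a^{-1}d\mu\Big)u+\int\nabla\log a\cdot\nabla S_au\,d\mu.\tag{2.3}$$

The last term is a compact operator on $L^2(D)$, because $S_a$ is compact into $H_0^1(D)$. Also $M_\mu$ is injective, since $\langle u,S_au\rangle>0$ for $u\ne0$. By the Fredholm alternative, $M_\mu$ maps $L^2(D)$ onto $H$.

As $n\le3$, functions in $H$ are continuous on $\bar D$ and vanish on $\partial D$, and the Green function of $-\Delta$ satisfies $\sup_x\|G_0(x,\cdot)\|<\infty$. The identity $G_q=G_0-G_0qG_0+G_0qG_qqG_0$ then shows that $G_q-G_0$ has a bounded kernel, uniformly in $a$. So $M_\mu$ has the kernel

$$K_\mu(x,y)=G_0(x,y)\int v(x)v(y)\,d\mu+O(1).\tag{2.4}$$

Now let $\mu$ and $\nu$ agree on $D$. The minimizer of (2.2) is zero exactly when $\|m\|_\infty\le\beta$. By scaling,

$$p(f):=\|M_\mu f\|_\infty=\|M_\nu f\|_\infty,\qquad f\in L^2(D).$$

Given $x\in D$, choose $f$ so that $M_\mu f\in C_c^\infty(D)$ takes values in $[0,1]$ and equals $1$ only at $x$. The convex function $p$ is then Gâteaux differentiable at $f$, with gradient $K_\mu(x,\cdot)$. There is also $x'\in D$ with $M_\nu f(x')=\epsilon\in\{\pm1\}$, and $\epsilon K_\nu(x',\cdot)$ is a subgradient of $p$ at $f$. Thus $K_\mu(x,\cdot)=\epsilon K_\nu(x',\cdot)$. Comparing singularities in (2.4) gives $x'=x$ and $\epsilon=1$. Hence $M_\mu=M_\nu$.

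This operator has dense range, and the minimizer of (2.2) is Lipschitz in $m$. So the minimizers for $Q_\mu$ and $Q_\nu$ coincide for every $m\in L^2(D)$. Take $u$ with $0<u<u_+$ and put $m=Q_\mu u+\alpha u+\beta$. Then $u$ is the minimizer for $Q_\mu$, hence for $Q_\nu$, and the optimality condition gives $Q_\nu u=Q_\mu u$. Such $u$ span a dense subspace. $\square$

In particular, Definition 2.1 does not depend on $\alpha$, $\beta$ or $u_\pm$.

### 2.2. Poisson families and exact gradients

Let $n=2$ and identify $\mathbb R^2$ with $\mathbb C$. Let $F$ be a nonconstant holomorphic map from $\Omega$ to the upper half-plane $\mathbb H$, and let $s$ be a positive integer. The *Poisson family* $\mathcal P(F,s)$ consists of all $a\in\mathcal A$ of the form

$$a=U_\theta^{2s},\qquad U_\theta=\frac{\operatorname{Im}F}{|\theta_1F+\theta_2|^2},\qquad\theta\in\mathbb R^2\setminus\{0\}.\tag{2.5}$$

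If $g\in SL_2(\mathbb R)$ has bottom row $\theta$ and acts on $\mathbb H$ as a Möbius map, then $U_\theta=\operatorname{Im}(g\circ F)$. Thus the family is unchanged when $F$ is replaced by $g\circ F$. It is a union of rays, indexed by the direction of $\theta$.

**Lemma 2.3.** *All members of $\mathcal P(F,s)$ have the same potential $q=s(s-1)|F'|^2/(\operatorname{Im}F)^2$. Moreover, $v$, $S_a$ and $S_a^2$ are homogeneous polynomials in $\theta$ of degrees $2s$, $4s$ and $8s$.*

*Proof.* The function $U_\theta$ is harmonic, and $|\nabla U_\theta|/U_\theta=|F'|/\operatorname{Im}F$. Hence $\Delta U_\theta^s=qU_\theta^s$. The remaining claims follow from $v=|\theta_1F+\theta_2|^{2s}(\operatorname{Im}F)^{-s}$ and (2.1). $\square$

For $\theta=(1,-\xi)$, write $v(\xi)=\sum_{j=0}^{2s}\xi^jv_j$. By (2.1), the gradient $\alpha u+\mathbb E[S_a(S_au-y_d)]$ of the smooth part of (1.1) can then be computed without sampling, using one deterministic operator.

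**Algorithm 2.1:** Exact Gradient for a Poisson Family.

**Input:** A control $u$ and the moments of $\xi$ up to order $8s$.

1. Compute $\varphi_j=G_q(v_ju)$ for $j=0,\dots,2s$.
2. Form the polynomial $y(\xi)=v(\xi)\sum_j\xi^j\varphi_j$.
3. Compute $\psi_j=G_q\,\mathbb E[\xi^jv(\xi)(y(\xi)-y_d)]$ for $j=0,\dots,2s$.
4. Return $\alpha u+\sum_jv_j\psi_j$.

## 3. Reducibility Analysis

### 3.1. Preliminaries

We consider continuous paths $\gamma:[0,t]\to\mathbb R^n$ of any duration $t>0$, with the topology of $(0,\infty)\times C([0,1];\mathbb R^n)$. Let $R_\gamma$ be the range of $\gamma$. Its occupation measure $\ell_\gamma$ is given by $\ell_\gamma(\varphi)=\int_0^t\varphi(\gamma_r)\,dr$. We use the path measure $\mathbf W=dx\,dt\,\mathbb P_x$, where $\mathbb P_x$ is the law of Brownian motion $B$ with generator $\Delta$ started at $x$. Every nonempty open set of paths has positive $\mathbf W$-measure.

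**Lemma 3.1 (cf. [6]).** *For $a\in\mathcal A$ and bounded Borel functions $f_1,f_2$ on $D$,*

$$\langle f_1,S_af_2\rangle=\int_{\{R_\gamma\subset D\}}f_1(\gamma_0)f_2(\gamma_t)\,v(\gamma_0)v(\gamma_t)\,e^{-\ell_\gamma(q)}\,d\mathbf W.$$

*The same formula holds for $S_a^2$, with the additional factor $\ell_\gamma(v^2)$.*

*Proof.* Insert $G_q=\int_0^\infty e^{t(\Delta-q)}dt$ in (2.1) and use the Feynman–Kac formula. For $S_a^2=vG_qv^2G_qv$, join the two paths by the Markov property and integrate over the joining time. $\square$

The next lemma says that the range of a Brownian path determines its occupation measure. We use the Wiener sausage theorem [11, Chapter VI]. With $h(\varepsilon)$ a suitable constant multiple of $|\log\varepsilon|$ if $n=2$, and of $1/\varepsilon$ if $n=3$, it states that

$$h(\varepsilon)\,\big|\{z:\operatorname{dist}(z,B[0,t])<\varepsilon\}\big|\to t\quad\text{in probability as }\varepsilon\to0.\tag{3.1}$$

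**Lemma 3.2.** *There is a sequence $\varepsilon_j\to0$ such that, for $\mathbf W$-almost every $\gamma$, the measures $m_j=h(\varepsilon_j)\mathbf 1_{\{\operatorname{dist}(z,R_\gamma)<\varepsilon_j\}}dz$ converge weakly to $\ell_\gamma$.*

*Proof.* By a diagonal argument, choose $\varepsilon_j$ so that (3.1) holds almost surely for every piece $B[t',t'']$ with rational endpoints, with limit $t''-t'$. The choice does not depend on the starting point. By monotonicity the convergence holds for all endpoints.

For a bounded continuous $\varphi\ge0$ and a partition $(t_i)$ of $[0,t]$, it follows that

$$\limsup_jm_j(\varphi)\le\sum_i(t_{i+1}-t_i)\max_{[t_i,t_{i+1}]}\varphi\circ\gamma.$$

Refining the partition gives $\limsup_j m_j(\varphi)\le\ell_\gamma(\varphi)$. The total masses converge, so the same bound for $\sup\varphi-\varphi$ gives the matching lower limit. $\square$

**Lemma 3.3 (cf. [3]).** *Let $\mu$ be a finite positive measure concentrated on a set $A$, and let $\phi_1,\dots,\phi_r$ be integrable. Then some finite positive combination of point masses in $A$ gives every $\phi_j$ the same integral as $\mu$.*

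A *Nash map* is a real-analytic semialgebraic map. Its coordinates are algebraic functions.

**Lemma 3.4 (cf. [4, Proposition 2.9.10]).** *A real algebraic set is a finite disjoint union of Nash submanifolds, each Nash diffeomorphic to a cube $(0,1)^d$ with $d\ge0$.*

### 3.2. Equivalence and the reducibility criterion

For $x,y\in\Omega$ and a finite positive measure $\ell$ on $\Omega$, define

$$\Phi_\mu(x,y,\ell)=\int v(x)v(y)\,e^{-\ell(q)}d\mu,\qquad\Psi_\mu(x,y,\ell)=\int v(x)v(y)\,\ell(v^2)\,e^{-\ell(q)}d\mu.$$

By dominated convergence, both are continuous under convergence of $x,y$ and weak convergence of $\ell$.

**Theorem 3.1.** *Let $n\in\{2,3\}$. Two laws $\mu,\nu$ are equivalent if and only if $\Phi_\mu=\Phi_\nu$ and $\Psi_\mu=\Psi_\nu$. In that case, for every Borel set $E\subset C(\bar\Omega)$,*

$$\int_{\{q\in E\}}v(x)v(y)\,d\mu=\int_{\{q\in E\}}v(x)v(y)\,d\nu,\qquad x,y\in\Omega.\tag{3.2}$$

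*Proof.* Sufficiency follows from Lemmas 3.1 and 2.2.

Suppose that the laws are equivalent. On the set of paths in $\Omega$, put $\rho(\gamma)=(\Phi_\mu-\Phi_\nu)(\gamma_0,\gamma_t,\ell_\gamma)$. Lemma 3.1 with $D=\Omega$ and $f_1=f_2=1$ shows that $\rho$ is $\mathbf W$-integrable. By Lemmas 2.2 and 3.1, its integral vanishes on

$$\{\gamma_0\in A_1,\ \gamma_t\in A_2,\ R_\gamma\subset O\}\tag{3.3}$$

whenever $A_1,A_2$ are Borel sets and $O$ is a polyhedral subdomain.

Every connected open subset of $\Omega$ is an increasing union of polyhedral subdomains, and $R_\gamma$ is compact and connected. Passing to the limit and summing over components, we may take any open $O\subset\Omega$ in (3.3). These sets form a $\pi$-system that contains the whole space. So the integral of $\rho$ vanishes on every set of the $\sigma$-algebra $\mathcal G$ that they generate.

The functions $\gamma_0$, $\gamma_t$ and $\operatorname{dist}(z,R_\gamma)$ are $\mathcal G$-measurable. By Lemma 3.2,

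$$\rho(\gamma)=\lim_j\,(\Phi_\mu-\Phi_\nu)(\gamma_0,\gamma_t,m_j|_\Omega)\quad\text{almost everywhere}.$$

Thus $\rho$ equals a $\mathcal G$-measurable function almost everywhere, and so $\rho=0$ almost everywhere. Being continuous, $\rho$ vanishes on every path in $\Omega$.

Any $\ell$ is a weak limit of occupation measures of paths from $x$ to $y$. Indeed, approximate $\ell$ by a finite sum of point masses, let the path rest at those points, and let it move quickly between them. Hence $\Phi_\mu=\Phi_\nu$. The same argument, applied to $Q_\mu-Q_\nu$, gives $\Psi_\mu=\Psi_\nu$.

Finally, take $\ell=\sum_{j=1}^kt_j\delta_{z_j}$ with $t_j\ge0$. The images of $v(x)v(y)\mu$ and $v(x)v(y)\nu$ under $a\mapsto(q(z_1),\dots,q(z_k))$ have compact support and equal Laplace transforms, so they coincide. Point evaluations generate the Borel sets of $C(\bar\Omega)$, which gives (3.2). $\square$

**Theorem 3.2.** *Let $n\in\{2,3\}$. A law $\mu$ is reducible if and only if there are functions $q_1,\dots,q_m$ and a finite-dimensional space $W\subset C^2(\bar\Omega)$ such that*

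$$q_a\in\{q_1,\dots,q_m\}\quad\text{and}\quad a^{-1/2}\in W\qquad\text{for }\mu\text{-almost every }a.\tag{3.4}$$

*The scenarios can then be chosen in any set of full $\mu$-measure. Moreover, every exact rule $\nu=\sum_{i=1}^Nc_i\delta_{a_i}$ satisfies*

$$a^{-1}\in\operatorname{span}\{a_1^{-1},\dots,a_N^{-1}\}\qquad\text{for }\mu\text{-almost every }a.\tag{3.5}$$

*Proof.* Assume (3.4). On $\{q_a=q_j\}$, formula (2.1) expresses $S_a$ and $S_a^2$ as polynomials of degrees $2$ and $4$ in the coordinates of $v\in W$. Only their operator coefficients depend on $D$. Apply Lemma 3.3 to the products of the indicators $\mathbf 1_{\{q_a=q_j\}}$ with the monomials of these degrees. The resulting rule reproduces $M_\mu$ and $Q_\mu$ on every $D$, so it is exact.

Conversely, let $\nu$ be exact, and let $q_1,\dots,q_m$ be the distinct potentials of its scenarios. Taking for $E$ the complement of this set in (3.2) gives the first half of (3.4). Taking $E=C(\bar\Omega)$ gives

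$$\int\langle f,v\rangle^2d\mu=\sum_ic_i\langle f,v_{a_i}\rangle^2,\qquad f\in L^2(\Omega).\tag{3.6}$$

Put $W=\operatorname{span}\{v_{a_i}\}$ and let $f$ run through a countable dense subset of $W^\perp$. It follows that $v\in W$ almost surely.

To prove (3.5), put $B_j(x,z)=\int_{\{q=q_j\}}v(x)^2v(z)^2\,d(\mu-\nu)$. The identity $\Psi_\mu=\Psi_\nu$ at $(x,x,t\ell)$ gives

$$\sum_je^{-t\ell(q_j)}\int B_j(x,z)\,\ell(dz)=0,\qquad t>0.$$

If the numbers $\ell(q_j)$ are distinct, each integral vanishes. Some positive measure $\ell_0$ separates the $q_j$ in this way, and then so does $\delta_z+\varepsilon\ell_0$ for all small $\varepsilon>0$. Letting $\varepsilon\to0$ gives $B_j=0$. Summing over $j$, we obtain (3.6) with $v^2$ in place of $v$, and (3.5) follows as before. $\square$

### 3.3. Classification in the plane and the number of scenarios

Let $n=2$. Fix $x_0\in\Omega$, a continuous function $q$, and a finite-dimensional space $W\subset C^2(\bar\Omega)$. Define

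$$X=\{v\in W:\ v(x_0)=1,\ \ 2\nabla v\cdot\nabla v-v\Delta v=qv^2\ \text{ in }\Omega\}.\tag{3.7}$$

This is a real algebraic set. Let $X^+$ be the relatively open subset of functions that are positive on $\bar\Omega$. For $v\in X^+$, the equation in (3.7) says that $v^{-2}$ has potential $q$. With $L=\log v$, it reads

$$\nabla L\cdot\nabla L-\Delta L=q.\tag{3.8}$$

In the next two lemmas, $t\mapsto v_t$ is an injective Nash map from an open interval into $X^+$, and $L_t=\log v_t$.

**Lemma 3.5.** *The functions $\Delta L_t$ and $|\nabla L_t|$ do not depend on $t$.*

*Proof.* Write $v_t=\sum_jc_j(t)e_j$ in a basis of $W$. The functions $t$ and $c_j$ generate a finite extension of $\mathbb C(t)$, which is the field of meromorphic functions of a compact connected Riemann surface $\Sigma$. For each $x$, the function $v(x)=\sum_jc_je_j(x)$ is meromorphic on $\Sigma$ and not identically zero. The differential equation in (3.7) holds on $\Sigma$, with the dot product extended bilinearly.

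For $P\in\Sigma$, let $k(P)=\min_j\operatorname{ord}_Pc_j$. In a local coordinate $\zeta$ centered at $P$, the function $\tilde v=\zeta^{-k(P)}v$ is holomorphic in $\zeta$ and has the same logarithmic derivatives in $x$ as $v$. Call $P$ a *root for $x$* if $\tilde v(x)$ vanishes at $P$.

The total multiplicity of the roots is $-\sum_Pk(P)$, which is independent of $x$. By Rouché's theorem, the number of distinct roots is lower semicontinuous in $x$. It is bounded and integer valued, so it is locally constant on a dense open set $\Omega_0\subset\Omega$.

Fix $x\in\Omega_0$. The function $\Delta L=\Delta v/v-\nabla v\cdot\nabla v/v^2$, evaluated at $x$, is meromorphic on $\Sigma$ and can have poles only at roots. Consider a root of multiplicity $r$. It does not split when $x$ is perturbed, so locally

$$\tilde v=(\zeta-\tau(x))^rE(x,\zeta),\qquad\tau(x)=\frac1{2\pi ir}\oint\zeta\,\frac{\partial_\zeta\tilde v}{\tilde v}\,d\zeta.$$

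The integral shows that $\tau$ is $C^2$. The factor $E$ has no zeros, is holomorphic in $\zeta$, and is $C^2$ in $x$ by Cauchy's formula. Therefore

$$\nabla L=-\frac{r\nabla\tau}{\zeta-\tau}+\nabla\log E,\qquad\Delta L=-\frac{r\nabla\tau\cdot\nabla\tau}{(\zeta-\tau)^2}-\frac{r\Delta\tau}{\zeta-\tau}+\Delta\log E.\tag{3.9}$$

The double pole in (3.8) has coefficient $(r^2+r)\nabla\tau\cdot\nabla\tau$, which must vanish near $x$. With $z=x_1+ix_2$, this means $\tau_z\tau_{\bar z}=0$. Thus $\tau$ is holomorphic on $\{\tau_z\ne0\}$ and antiholomorphic in the interior of $\{\tau_z=0\}$. The union of these sets is dense, so $\Delta\tau=0$ by continuity.

By (3.9), $\Delta L$ has no pole at any root, and so it is constant on $\Sigma$. Hence $\Delta L_t$ is independent of $t$ on $\Omega_0$, and by continuity on $\Omega$. Equation (3.8) gives the claim for $|\nabla L_t|$. $\square$

For $F$ and $s$ as in Section 2.2, let $C(F,s)$ be the set of functions $U_\theta^{-s}$ that equal $1$ at $x_0$.

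**Lemma 3.6.** *All $v_t$ belong to one set $C(F,s)$, with $F$ nonconstant and $s$ a positive integer.*

*Proof.* Choose $t_0$ such that $h=\partial_tL_t|_{t_0}$ is not identically zero. Since $h(x_0)=0$, the function $h$ is nonconstant. Put $L=L_{t_0}$ and $k=\partial_t^2L_t|_{t_0}$. Differentiating the conclusions of Lemma 3.5 in $t$ gives

$$\Delta h=\Delta k=0,\qquad\nabla L\cdot\nabla h=0,\qquad\nabla L\cdot\nabla k=-|\nabla h|^2.$$

Away from the discrete set $\{\nabla h=0\}$, use $h$ and a harmonic conjugate $h^*$ as local conformal coordinates. The last two equations become $L=\lambda(h^*)$ and $\lambda'\,\partial_{h^*}k=-1$. So $\lambda'\neq0$, and $1/\lambda'$ is a harmonic function of $h^*$ alone, hence affine. It follows that $\Delta L/|\nabla L|^2=\lambda''/(\lambda')^2$ is locally constant. The complement of a discrete set in $\Omega$ is connected. By continuity and Lemma 3.5, there is a constant $\kappa$ with

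$$\Delta L_t=\kappa|\nabla L_t|^2\quad\text{in }\Omega\text{ for all }t,$$

and no $L_t$ is constant.

Suppose $\kappa=0$. Then $L_t=\operatorname{Re}H_t$, with $H_t$ holomorphic and $H_t(x_0)=0$. Since $|H_t'|$ is independent of $t$, we have $H_t=\omega_tH_{t_0}$ with distinct unimodular constants $\omega_t$. The exponentials $\zeta\mapsto e^{\operatorname{Re}(\omega_t\zeta)}$ are linearly independent on the open set $H_{t_0}(\Omega)$. This contradicts $\dim W<\infty$.

Hence $\kappa\ne0$. Put $s=1/\kappa$. The function $e^{-\kappa L_t}$ is positive and harmonic, so it equals $\operatorname{Im}F_t$ for a nonconstant holomorphic map $F_t:\Omega\to\mathbb H$. The quantity $|F_t'|/\operatorname{Im}F_t=|\kappa||\nabla L_t|$ is independent of $t$. Put $F=F_{t_0}$. Near a point where $F'\ne0$, the map $F_t\circ F^{-1}$ is therefore a holomorphic local isometry of the hyperbolic plane, and so it is given by an element $g_t\in SL_2(\mathbb R)$. By the identity theorem, $F_t=g_t\circ F$ on $\Omega$. Thus

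$$v_t=|\theta_1(t)F+\theta_2(t)|^{2s}(\operatorname{Im}F)^{-s}.$$

The vectors $\theta(t)$ are pairwise nonproportional, because the $v_t$ are distinct and normalized at $x_0$.

If $s$ is not a positive integer, the functions $|\zeta-b|^{2s}$, $b\in\mathbb R$, are linearly independent on $F(\Omega)$. Indeed, a finite relation extends by real analyticity to the plane minus the points $b$ involved, and each term fails to be smooth exactly at its own point. This would again contradict $\dim W<\infty$. $\square$

**Theorem 3.3.** *Let $n=2$. A law is reducible if and only if it is concentrated on a finite union of rays and Poisson families.*

*Proof.* Such a law satisfies (3.4) by Lemma 2.3, so it is reducible. For the converse, by Theorem 3.2, it suffices to cover each set $X^+$ by finitely many points and sets $C(F,s)$.

We need two facts about these sets. First, for a given $s$, a function $v$ lies in at most one of them. Indeed, $v^{-1/s}=\operatorname{Im}(g\circ F)$ determines $g\circ F$ up to a real additive constant, and hence determines $C(F,s)$.

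Second, we may arrange $F(x_0)=i$, and then

$$C(F,s)=\left\{\left(\frac{|F|^2+1+(|F|^2-1)\cos\omega+2\operatorname{Re}F\sin\omega}{2\operatorname{Im}F}\right)^s:\ \omega\in\mathbb R/2\pi\mathbb Z\right\}.$$

This is a trigonometric polynomial in $\omega$. If infinitely many of its values lie in $W$, then all do. The functions $1,\operatorname{Re}F,|F|^2$ are linearly independent, so the parametrization is an injective immersion. In that case $C(F,s)$ is a compact real-analytic submanifold of $W$ of dimension one.

Decompose $X$ by Lemma 3.4, and consider a cell of dimension $d\ge1$ that contains a point $v\in X^+$. A small ball around the corresponding point of $(0,1)^d$ is mapped into $X^+$. By Lemma 3.6, each diameter of the ball is mapped into a curve $C(F,s)$ through $v$. There are at most countably many such curves, and they cannot cover a manifold of dimension two or more. So $d=1$.

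The cell is thus an analytic arc with a subarc in the closed analytic submanifold $C(F,s)$. By the identity theorem, the whole cell lies in $C(F,s)$. There are finitely many cells, which completes the proof. $\square$

**Theorem 3.4.** *Let $n=2$.*

*(i) If the restriction of $\mu$ to $\mathcal P(F,s)$ is not concentrated on finitely many rays, then every exact rule has at least $4s+1$ scenarios.*

*(ii) Suppose that the law $\mu$ is given by (2.5) with $\theta=(1,-\xi)$, where $\xi$ is bounded and has infinite support. Then the Gauss rule for $\xi$ with $4s+1$ nodes is exact.*

*(iii) If $\mu$ is not concentrated on finitely many rays, then every exact rule has at least five scenarios. This bound is attained.*

*Proof.* (i) By (3.5), it suffices to show that the functions $a^{-1}$ for $4s+1$ pairwise nonproportional vectors $\theta^i$ are linearly independent. A relation among them gives

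$$\sum_ib_i(\theta_1^i\zeta+\theta_2^i)^{2s}(\theta_1^i\bar\zeta+\theta_2^i)^{2s}=0$$

on the open set $F(\Omega)$. This is then a polynomial identity in the independent variables $\zeta,\bar\zeta$. Setting them equal gives $\sum_ib_i(\theta_1^i\zeta+\theta_2^i)^{4s}=0$, and a Vandermonde determinant shows that $b=0$.

(ii) The rule integrates polynomials of degree $8s+1$. Apply Lemmas 2.3 and 2.2.

(iii) If an exact rule exists, Theorem 3.3 shows that (i) applies to some family. The case $s=1$ of (ii) attains the bound. $\square$

## 4. Examples

The first two examples are those of [14]. For them we prove statements on the single domain $D=\Omega$. The third is a new benchmark.

### 4.1. Example 1

Let $a=\xi$ be uniform on $[1/2,3/2]$. Then $\mathbb E[\xi^{-1}]=\ln3$ and $\mathbb E[\xi^{-2}]=4/3$. The reduction in [14] is the rule with the one scenario $a_1=\frac34\ln3$ and weight $c_1=\frac34(\ln3)^2$. The classical complementary energy argument shows that one scenario suffices only for such scalar multiples, even on a fixed domain.

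**Proposition 4.1.** *Let $n\in\{2,3\}$. A law $\mu$ agrees on $\Omega$ with a rule with one scenario if and only if it is concentrated on a ray.*

*Proof.* If $a=tb$ almost surely, choose $c_1$ and $a_1=t_1b$ with $c_1/t_1=\int t^{-1}d\mu$ and $c_1/t_1^2=\int t^{-2}d\mu$.

Conversely, Lemma 2.2 gives $M_\mu=S_b$ with $b=a_1/c_1$. By (2.3), multiplication by $\int a^{-1}d\mu-b^{-1}$ is compact, so this function vanishes. For $u\in L^2(\Omega)$, put $J=b\nabla S_bu$. The state equations give

$$\int_\Omega a^{-1}|J-a\nabla S_au|^2dx=\int_\Omega a^{-1}|J|^2dx-\langle u,S_au\rangle.$$

The $\mu$-integral of the right side is $\int_\Omega b^{-1}|J|^2dx-\langle u,S_bu\rangle=0$. By separability, almost every $a$ satisfies $\nabla S_au=(b/a)\nabla S_bu$ for all $u$. So $(b/a)\nabla\varphi$ is a gradient for every $\varphi\in C_c^\infty(\Omega)$. Taking the curl gives $\nabla(b/a)=0$. $\square$

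### 4.2. Example 2

Let $\Omega=(0,1)^2$ and

$$a=\exp\big(\xi_1\cos(1.1\pi x_1)+\xi_2\cos(1.2\pi x_1)+\xi_3\sin(1.3\pi x_2)+\xi_4\sin(1.4\pi x_2)\big),$$

with independent $\xi_j$ uniform on $[-1,1]$, as in [13, 14]. At the center of the square, $q_a$ is a nonconstant polynomial in $\xi$. So this law $\mu$ is not reducible, by Theorem 3.2. For smooth scenarios, the square alone gives an obstruction.

**Proposition 4.2.** *No rule with scenarios in $\mathcal A\cap C^\infty(\Omega)$ agrees with this law on $\Omega$.*

*Proof.* For smooth $a$, the operator $S_a=vG_qv$ is a classical pseudodifferential operator in the interior of $\Omega$. Let $\eta,\eta'$ be the symbols of $\partial=\partial_z$ and $\bar\partial=\partial_{\bar z}$. Symbols compose by

$$p_1\#p_2=\sum_{j,k}\frac1{j!\,k!}(\partial_\eta^j\partial_{\eta'}^kp_1)(\partial^j\bar\partial^kp_2).$$

The symbol of $G_q$ is $p-p\#q\#p+\cdots$, where $p=-1/(4\eta\eta')$. It is a series in negative powers of $\eta$ and $\eta'$, and every term after the first has the factor $(\eta')^{-2}$. So the coefficient of $\eta^{-j-1}(\eta')^{-1}$ in the symbol of $S_a$ is $(-1)^{j+1}v\,\partial^jv/4$.

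The expansions are uniform in $\xi$ and may be integrated. Thus $M_\mu$ determines the functions $T_{0k}$, where $T_{jk}=\int\partial^jv\,\partial^kv\,d\mu$. It determines all $T_{jk}$, because $T_{j+1,k}=\partial T_{jk}-T_{j,k+1}$.

Suppose that a rule with $N$ smooth scenarios agrees with $\mu$ on $\Omega$. By Lemma 2.2, the matrix $(T_{jk}(x))$ has rank at most $N$. Take $x=(\frac12,\frac12)$ and $e=(\frac12,-\frac i2)$. Then the entire kernel

$$K(\sigma,\sigma')=\mathbb E[v(x+\sigma e)v(x+\sigma'e)]=\sum_{j,k}T_{jk}(x)\frac{\sigma^j(\sigma')^k}{j!\,k!}$$

also has rank at most $N$. By independence,

$$K=\prod_{j=1}^4\frac{\sinh m_j}{m_j},\qquad m_j=\frac{\phi_j(\sigma)+\phi_j(\sigma')}2,$$

where

$$\phi_1=\cos(0.55\pi(1+\sigma)),\quad\phi_2=\cos(0.6\pi(1+\sigma)),\quad\phi_3=\sin(0.65\pi(1-i\sigma)),\quad\phi_4=\sin(0.7\pi(1-i\sigma)).$$

Write $K=K_1K_2$, where $K_1$ contains the factors $j=1,2$. Choose real $\sigma_0,\dots,\sigma_N$ with distinct values of $\phi_1$. The matrix $(K_1(\sigma_l,\sigma_{l'}))$ is the Gram matrix of distinct real exponentials in $(\xi_1,\xi_2)$, so it is nonsingular. Also $K_1$ has period $40$ in $\sigma$.

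As $\sigma\to+\infty$, the real parts of $\phi_3$ and $\phi_4$ tend to $+\infty$. Hence

$$\frac{K_2(\sigma,\sigma')}{K_2(\sigma,0)}\to\exp\Big(\frac12\sum_{j=3,4}\big(\phi_j(\sigma')-\phi_j(0)\big)\Big)\ne0.$$

So the matrix $(K(\sigma_l+40k,\sigma_{l'}))_{l,l'=0}^N$ is nonsingular for large integers $k$. This contradicts the rank bound. $\square$

### 4.3. Example 3

Let $\Omega=(0,1)^2$, let $\xi$ be uniform on $[-1,1]$, and take $F(z)=z+i$ and $s=1$. Then

$$a(x,\xi)=\frac{(1+x_2)^2}{\big((x_1-\xi)^2+(1+x_2)^2\big)^2}.$$

No two realizations are proportional. Nevertheless, by Theorem 3.4, the five-point Gauss–Legendre rule in $\xi$ gives the exact optimal control for all $y_d$, $\alpha$, $\beta$, $u_\pm$ and $D$. No rule with four scenarios does so. Here $q=0$, so Algorithm 2.1 computes the exact gradient with six solves of Poisson's equation.

In three dimensions, a reducible coefficient can have two continuous shape parameters. Let $\bar\Omega\subset\{x_3>0\}$ and

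$$a(x,\xi)=x_3\,r^{-4},\qquad r=|x-(\xi_1,\xi_2,0)|.$$

Since $\sqrt{x_3}\,\Delta r^{-2}+2\nabla\sqrt{x_3}\cdot\nabla r^{-2}=0$, the potential is $q=-1/(4x_3^2)$ for every $\xi$. The function $v=r^2/\sqrt{x_3}$ is quadratic in $\xi$, so $S_a^2$ has degree at most $8$. For $\xi$ uniform on $[-1,1]^2$, the $5\times5$ Gauss–Legendre rule is therefore exact.

## 5. Conclusion

For uniformly elliptic coefficients bounded in $C^2$, we characterized the sparse control problems in two and three dimensions that one finite scenario rule solves exactly on all polyhedral subdomains. In the plane, the coefficients are finite mixtures of scalar multiples and Poisson families. The Poisson families give benchmarks with a continuum of coefficient shapes and no sampling error. We have not listed the solutions of (3.4) in three dimensions. Beyond Propositions 4.1 and 4.2, we have also not characterized the laws that agree with a finite rule on just one domain.
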